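# Ex Ante Regret in Regularized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized contextual bandits when the loss is evaluated at the *expected* proportions of pulls. We ask whether an agent must estimate the optimal proportions accurately in order to play them accurately, and we show that it need not. With $\beta$-Hölder losses in dimension $d$ and entropy regularization, the minimax rate is $T^{-2\beta/d}$, against $T^{-2\beta/(2\beta+d)}$ for the usual regret. For strongly convex regularizations with an interior optimum, the rate is governed by the smoothness of the regularization. We obtain it with its logarithmic factor, prove a converse, and determine the trade-off between the two regrets. Near the boundary of the simplex, where exploration is costly, we give rates that are tight up to logarithms.

## 1 INTRODUCTION AND RELATED WORK

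In a contextual bandit problem an agent sees a context, pulls one of $K$ arms and observes the loss of that arm only. Minimax rates for Hölder mean losses go back to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Fontaine, Berthet and Perchet (2019), building on Berthet and Perchet (2017), added a convex penalty on the proportion function $p_T$, which records how often each arm is pulled in each context. For a strongly convex penalty and an interior optimum $p^\star$, they bound the regret $\mathbb E L(p_T)-L(p^\star)$ by a multiple of $(T/\log^2T)^{-2\beta/(2\beta+d)}$. They show that this exponent is optimal by turning $p_T$ into a regression estimator.

Their argument limits how well $p^\star$ can be learned, and leaves open how well it can be played. A customer with context $x$ who arrives at a random round receives an arm drawn from $\mathbb E p_T(x)$. If the penalty is meant to keep these chances close to a baseline, the relevant quantity is $L(\mathbb E p_T)-L(p^\star)$, which we call the *ex ante regret*. Without regularization the two regrets coincide, so the question does not arise for ordinary bandits.

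Mutti et al. (2022) stressed the difference between these two kinds of objective in convex reinforcement learning. Recent work on KL and $f$-divergence regularization obtains fast rates for the sum of the excess losses of the successive policies (Zhao et al., 2025; Ji et al., 2026; Wu et al., 2026). Once normalized, that criterion dominates both regrets, so it cannot give a rate below $T^{-2\beta/(2\beta+d)}$ in the Hölder model. We know of no earlier bound on the ex ante regret below this rate.

Sampling from a function of unknown means is the Bernoulli factory problem (Keane and O'Brien, 1994). Holtz et al. (2011) relate its cost to smoothness, Dughmi et al. (2017) treat exponential weights, and Koskela et al. (2025) build unbiased estimators with values in $[0,1]$. These works have repeated access to the same coin. Here no context occurs twice, and the pulls spent on learning count in the proportions.

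Our proofs borrow several ideas:

- nearest neighbours on split samples (Ryu and Kim, 2022);
- higher-order corrections of a pilot estimator (Robins et al., 2008);
- polynomial approximation for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020);
- bias–variance lower bounds (Low, 1995; Derumigny and Schmidt-Hieber, 2023), of which Theorem 4(a) is the analogue for our problem.

Our main contribution is to determine the minimax ex ante regret. For smooth regularizations it is $T^{-2\beta/d}$, the squared error of recovering a Hölder function from $T$ *noiseless* values. With a scalar context and Lipschitz losses, this is $T^{-2}$ in place of $T^{-2/3}$. We also find how the rate changes when the regularization is rough or weak, and when the optimum reaches the boundary.

Section 2 gives the setting and Section 3 the main algorithm. Sections 4 and 5 contain the convergence rates, and Section 6 the lower bounds. Proofs are in the appendices.

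## 2 PROBLEM SETTING AND DEFINITIONS

### 2.1 Problem Description

Let $K\ge2$. The pairs $(X_t,Y_t)$ are i.i.d., with $X_t$ uniform on $\mathcal X=[0,1]^d$, $Y_t\in[0,1]^K$ and $\mu(x)=\mathbb E[Y_t\mid X_t=x]$. Before round $t$ the agent uses its past observations and its own randomness to choose a rule $\phi_t:\mathcal X\to\Delta^K$. It then pulls $\pi_t\sim\phi_t(X_t)$ and observes that coordinate of $Y_t$.

**Assumption 1 ($\beta$-Hölder).** For some $\beta>0$, all $k$ and all $x$, there is a polynomial $P$ of degree less than $\beta$ with $|\mu_k(y)-P(y)|\le L_\beta\|y-x\|^\beta$ on $\mathcal X$.

Given $\lambda>0$ and a known function $\rho$ on the simplex $\Delta^K$, the loss of $p:\mathcal X\to\Delta^K$ is
$$L(p)=\int_{\mathcal X}\langle\mu(x),p(x)\rangle+\lambda\rho(p(x))\,dx.$$

**Assumption 2.** The function $\rho$ is continuous and $\zeta$-strongly convex. Its gradient is locally Lipschitz on the relative interior of $\Delta^K$.

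Both assumptions hold throughout. The minimizer of $L$ is $p^\star=g\circ\mu$, where the *response map*
$$g(u)=\operatorname*{argmin}_{p\in\Delta^K}\ \langle u,p\rangle+\lambda\rho(p),\qquad u\in\mathbb R^K,$$
is Lipschitz.

**Definition 1.** Let $p_T=\frac1T\sum_{t\le T}\phi_t$. The regret and the ex ante regret are
$$R(T)=\mathbb EL(p_T)-L(p^\star),\qquad \bar R(T)=L(\mathbb Ep_T)-L(p^\star).$$

By convexity $\bar R\le R$. Fontaine et al. define $p_T$ through empirical frequencies on bins. Ours is the version without bins, and Corollary 1 also covers theirs.

Let $\Omega=\{u:g_k(u)>0\text{ for all }k\}$. The next assumption is their interior condition, which we drop in Section 5.

**Assumption 3 (Interior optimum).** The function $\mu$ takes its values in a known compact set $\mathcal D\subset\Omega\cap[0,1]^K$. We put $\eta=\min_{u\in\mathcal D,\,k}g_k(u)$.

We write
$$\gamma=\frac\beta d,\qquad\theta=\frac\beta{2\beta+d},\qquad a_T=\Big(\frac{\log T}T\Big)^{\theta},\qquad\delta_T=\frac{a_T}{\log T}.$$
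Statements hold for $T$ large enough. The constants $c,C>0$ depend only on the fixed parameters of the problem.

### 2.2 Examples of Regularizations

Let $\mathsf D_h^m$ denote the $m$-th forward difference with step $h$.

**Definition 2.** For an open set $O$, we write $g\in\mathcal C^s(O)$ if $\|\mathsf D_h^{\lfloor s\rfloor+1}g\|\le C\|h\|^s$ on each compact subset of $O$, for small $h$.

This is the local Hölder–Zygmund class. Since $g$ is Lipschitz, it always belongs to the class with $s=1$.

For the entropy $\rho(p)=\sum_kp_k\log p_k$, and for the KL divergence to a positive baseline, $g$ is smooth and $\mathcal D=[0,1]^K$ is allowed. For $\rho(p)=\|p\|^2$, the map $g$ is affine on $\Omega$ and has kinks on $\partial\Omega$. Finally, for $s\ge1$ and
$$\rho_s(p)=\tfrac12\|p\|^2+\tfrac1{s+1}(p_1-1/K)_+^{s+1},$$
the inverse function theorem gives $g\in\mathcal C^s(\Omega)$.

## 3 ALGORITHM

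### 3.1 Idea of the Algorithm

Suppose that Assumption 3 holds and that $g\in\mathcal C^s$ near $\mathcal D$, with $s\ge1$. We want an estimate of $g(\mu(x))$ with very small bias. It must lie in the simplex, since it will be played. We expand $g$ around a pilot estimate and replace each residual by an independent estimate that is small and nearly unbiased.

**Lemma 1 (Local draws).** Fix $x$. From $N\ge2n$ observations of each arm, at independent uniform contexts, one can compute $n$ i.i.d. vectors $Z_l$ with $\|Z_l\|\le C$ and $\|\mathbb EZ_l-\mu(x)\|\le C(n/N)^\gamma$.

Let $Q=\lceil1+4\gamma\rceil$, and let $c_1,\dots,c_Q$ solve the Vandermonde system $\sum_jc_jj^r=\mathbf 1\{r=1\}$ for $1\le r\le Q$.

**Lemma 2 (Small residuals).** Let $W_1,\dots,W_n$ be i.i.d. real variables, bounded by a constant, with mean $\xi$. Then
$$U=\frac1{\sqrt n}\sum_{j=1}^Qc_j\operatorname{Im}\prod_{l=1}^n\Big(1+\frac{\mathrm i\,jW_l}{\sqrt n}\Big)$$
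satisfies $|U|\le C/\sqrt n$ surely, and $|\mathbb EU-\xi|\le Cn^{-1/2}(\sqrt n|\xi|)^{Q+1}$.

We also smooth the response map. Let $e$ be the centre of the simplex. Let $\chi$ be a smooth cutoff equal to $1$ on $\mathcal D$ and compactly supported where $g$ is $\mathcal C^s$. Let $\varphi$ be a real Schwartz function whose Fourier transform equals $1$ near $0$ and vanishes outside the unit ball. Set
$$\tilde g=e+\chi(g-e),\qquad f=\tilde g*\varphi_\sigma,\qquad\varphi_\sigma=\sigma^K\varphi(\sigma\,\cdot).$$
Here $\sigma=c_0J/a_T\asymp1/\delta_T$, where $c_0$ is a small constant and $J=\lfloor\varepsilon\log_2T\rfloor$. We take $\varepsilon=\theta/4$ if $s=1$, and $\varepsilon=\min(1,s-1)\theta/4$ otherwise.

The algorithm has one parameter, an integer $n$ with $n_0\le n\le T^{2\theta}$, where $n_0$ is a large constant. We call $n$ *small* if $n\le(T/\log^2T)^{2\theta}$, and *large* otherwise.

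**Algorithm 1 (Debiased proportions).** Pull each arm $\tau=\lfloor\eta T/2\rfloor$ times, regardless of the contexts. Split the data of each arm into three equal parts. At each later round, with context $x$:

1. From the first part, compute the mean $\hat m$ of $\lceil a_T^{-2}\log T\rceil$ local draws. If $n$ is large, use $\lceil T^{2\theta}\rceil$ draws instead.
2. Cut the second part into $\lceil s\rceil$ blocks. In block $i$, apply Lemma 2 coordinatewise to $n$ local draws minus $\hat m$. This gives a vector $U_i$.
3. If $n$ is large, set $H=0$. Otherwise cut the third part into $J$ blocks. For $1\le j\le J$, let $\hat m^i_j$ be the mean of $\lceil2^{-j}a_T^{-2}\rceil$ local draws computed from the whole of block $i$. With $\hat m_0^i=\hat m$ and $\hat\xi^i_j=\hat m^i_j-\hat m^i_{j-1}$, set
$$H=\sum_{r\ge s}\frac1{r!}\sum_{\substack{j_1,\dots,j_r\ge1\\ j_1+\dots+j_r\le J}}\nabla^rf(\hat m)\big[\hat\xi^1_{j_1},\dots,\hat\xi^r_{j_r}\big].$$
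4. Let $\hat p(x)$ be the Euclidean projection onto $\{p\in\Delta^K:\min_kp_k\ge\eta/2\}$ of
$$\tilde p=f(\hat m)+\sum_{1\le r<s}\frac1{r!}\nabla^rf(\hat m)[U_1,\dots,U_r]+H.$$
5. Draw the arm from $(T\hat p(x)-\tau\mathbf 1)/(T-K\tau)$.

The last step compensates for the initial pulls, so that $p_T=\hat p$ exactly.

### 3.2 Bias and Variance Errors

Strong convexity gives the first of the inequalities
$$\frac{\lambda\zeta}2\int\|p-p^\star\|^2\le L(p)-L(p^\star)\le C\int\|p-p^\star\|^2.\tag{1}$$
The second holds under Assumption 3. Indeed, the pointwise excess loss is then a Bregman divergence, which is at most quadratic near $p^\star(x)$ and bounded elsewhere. Thus $R$ is comparable to the mean squared error of $p_T$, and $\bar R$ to its squared bias.

## 4 CONVERGENCE RATES FOR INTERIOR OPTIMA

We keep the assumptions of Section 3.1. The proofs are in Appendix A.

### 4.1 Ex Ante Rates

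**Proposition 1.** Suppose that $s>1$ or $n=n_0$. For every $x$,
$$\|\mathbb E\hat p(x)-p^\star(x)\|\le C\big((n/T)^\gamma+\delta_T^s\big).$$
If $s>1$, then also $\mathbb E\|\hat p(x)-p^\star(x)\|^2\le C/n$.

Together with (1), this gives the main upper bound.

**Theorem 1 (Ex ante rates).** Algorithm 1 with $n=n_0$ satisfies
$$\bar R(T)\le C\big(T^{-2\beta/d}+\delta_T^{2s}\big).$$
If $s>1$, then for every $n_0\le n\le T^{2\theta}$ it satisfies both
$$R(T)\le C/n\qquad\text{and}\qquad\bar R(T)\le C\big((n/T)^{2\beta/d}+\delta_T^{2s}\big).$$

Strong convexity alone ($s=1$) already beats $T^{-2\theta}$, by a power of $\log T$. The exponent then grows linearly with $s$ until $s=1+2\beta/d$. From that point on, and in particular for the entropy, the rate is $T^{-2\beta/d}$ with no logarithm.

### 4.2 Pooled Proportions

The ex ante regret also controls the usual regret when several agents serve one population, as in one-shot averaging (Zhang et al., 2013).

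**Corollary 1.** Let $s>1$. Suppose that $M$ agents run Algorithm 1 on independent data, without communicating, with $n=\max(n_0,\lfloor(MT)^{2\theta}/M\rfloor)$. The average $p$ of their proportion functions satisfies
$$\mathbb EL(p)-L(p^\star)\le C\big((MT)^{-2\theta}+T^{-2\beta/d}+\delta_T^{2s}\big).$$
If $\beta\le1$, the same bound holds for their pooled empirical frequencies on bins of side $1/\lceil(MT)^{1/(2\beta+d)}\rceil$.

With the entropy, up to $T^{2\beta/d}$ isolated agents therefore reach the rate of a single agent who sees all $MT$ rounds.

## 5 CONVERGENCE RATES NEAR THE BOUNDARY

When some $p_k^\star(x)$ is zero or very small, pulls of arm $k$ can no longer be compensated later. In this section $\beta\le1$ and $\mu$ may take any value in $[0,1]^K$. The algorithms and proofs are in Appendix B.

### 5.1 Optima on the Boundary

**Theorem 2 (No interior condition).** If $\nabla\rho$ is Lipschitz on all of $\Delta^K$, there is an algorithm with
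$$\bar R(T)\le C(T/\log T)^{-2\beta/(2\beta+d)}.$$

Thus the fast rate holds ex ante with no dependence on $\eta$. The algorithm explores by lottery: it refines its estimates to accuracy $\epsilon$ only with probability $O(\epsilon)$. Its usual regret can be of constant order.

### 5.2 Small Regularization Weight

For the entropy, $\eta$ can be as small as $e^{-1/\lambda}$, which makes the constants of Theorem 1 exponential in $1/\lambda$. The next result removes this dependence. Let $N_\lambda=T\lambda^{2+d/\beta}$.

**Theorem 3 (Small $\lambda$).** Let $\rho$ be the entropy, $\lambda\le1$ and $N_\lambda\ge C\log^2T$. There is an algorithm with
$$\bar R(T)\le C\lambda\Big(\frac{\log^2T}{N_\lambda}\Big)^{\min(1,\,2\beta/d)},$$
where the constants do not depend on $\lambda$.

At the smallest admissible $\lambda$ this is, up to logarithms, the unregularized rate $T^{-\theta}$. The cap at $1$ in the exponent is the cost of discarding bad arms.

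## 6 LOWER BOUNDS

In this section $R$ and $\bar R$ denote suprema over all instances that satisfy Assumption 1 and have means in $\mathcal D$. The proofs are in Appendix C.

**Theorem 4.** The following bounds hold for every algorithm.

(a) Let $\mathcal D$ be as in Assumption 3, with nonempty interior. Then $\bar R(T)\ge cT^{-2\beta/d}$. If moreover $R(T)\le V$ with $1/T\le V\le1$, then $\bar R(T)\ge c(VT)^{-2\beta/d}$.

(b) If $\rho=\rho_s$ and $\mathcal D$ is a neighbourhood of $\frac12\mathbf 1$, then $\bar R(T)\ge c\delta_T^{2s}$. If $\rho=\|\cdot\|^2$, $\lambda<(K-1)/2$ and $\mathcal D=[0,1]^K$, then $\bar R(T)\ge c\delta_T^2$.

(c) Let $\rho$ be the entropy, $\mathcal D=[0,1]^K$, $\lambda\le1$ and $N_\lambda\ge1$. Then $\bar R(T)\ge c\lambda N_\lambda^{-2\beta/d}$. If $\lambda\le c/\log T$, then also $\bar R(T)\ge c\lambda N_\lambda^{-1}(\log T)^{-1-d/\beta}$. These constants do not depend on $\lambda$.

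Theorem 1 is therefore optimal up to constants, including its trade-off between the two regrets. Theorem 2 is optimal up to a factor $\log^2T$. Theorem 3 is optimal up to logarithms when $2\beta\le d$ or $\lambda\le c/\log T$.

The link with smoothness holds for each individual regularization.

**Theorem 5 (The rate characterizes smoothness).** Let $1\le s<1+2\beta/d$ and let $O\subset\Omega\cap(0,1)^K$ be open. The minimax ex ante regret is at most $C_{\mathcal D}\,\delta_T^{2s}$ for every compact $\mathcal D\subset O$ and all large $T$ if and only if $g\in\mathcal C^s(O)$.

## 7 CONCLUSION

The usual minimax rate of regularized contextual bandits does not limit the accuracy of the law of the arm given the context. That accuracy depends on the smoothness of the regularization, and saturates at the noiseless rate. Our algorithms use the horizon and the smoothness parameters. Adapting to these, and closing the logarithmic gaps of Section 5, remain open.

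## References

- Berthet, Q. and Perchet, V. (2017). Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*.
- Beskos, A., Papaspiliopoulos, O., Roberts, G. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.*
- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- Fontaine, X., Berthet, Q. and Perchet, V. (2019). Regularized contextual bandits. *AISTATS*.
- Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields*.
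- Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constr. Approx.*
- Ji, K., Zhao, Q., Zhao, H., Di, Q. and Gu, Q. (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Keane, M. and O'Brien, G. (1994). A Bernoulli factory. *ACM TOMACS*.
- Koskela, J., Karvonen, T., Łatuszyński, K. and Spanò, D. (2025). A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.
- Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Low, M. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*
- Mutti, M., De Santi, R., De Bartolomeis, P. and Restelli, M. (2022). Challenging common assumptions in convex reinforcement learning. *NeurIPS*.
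- Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.*
- Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. *COLT*.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Ryu, J. and Kim, Y.-H. (2022). One-nearest-neighbor search is all you need for minimax optimal regression and classification. arXiv:2202.02464.
- Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser.
- Wu, D., Shi, C., Yang, J. and Shen, C. (2026). $f$-divergence regularized RLHF: two tales of sampling and unified analyses. arXiv:2605.06977.
- Zhang, Y., Duchi, J. and Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. *JMLR*.
- Zhao, H., Ye, C., Xiong, W., Gu, Q. and Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.

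## A PROOFS OF INTERIOR RATES

In the appendices $\ell=\log T$.

**Proof of Lemma 1.** By splitting the sample into $n$ equal groups, it suffices to treat $n=1$ and a single arm $k$.

Let $(X,Y)$ be the observation nearest to $x$ in sup norm, and let $h$ be the distance to the second nearest. Given $h$, the point $X$ is uniform on the box $S=\{y\in\mathcal X:\|y-x\|_\infty\le h\}$. Let $\mathcal K$ be the reproducing kernel of the polynomials of degree less than $\beta$ in $L^2(\mathrm{Unif}(S))$. By affine invariance, $|\mathcal K|\le C$ on $S\times S$.

Put $Z=\mathcal K(x,X)Y$. The reproducing property and Assumption 1 give $|\mathbb E[Z\mid h]-\mu_k(x)|\le Ch^\beta$. Finally $h^d\le\operatorname{vol}(S)$, and $\operatorname{vol}(S)$ is the second smallest of $N$ uniform variables. Hence $\mathbb Eh^\beta\le CN^{-\gamma}$. ∎

**Proof of Lemma 2.** Each product has modulus at most $(1+C/n)^{n/2}\le e^{C/2}$, which gives the first claim. By independence,
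$$\mathbb EU=\frac1{\sqrt n}\sum_{r=1}^n\binom nr\Big(\frac\xi{\sqrt n}\Big)^r\operatorname{Im}(\mathrm i^r)\sum_jc_jj^r.$$
The term $r=1$ equals $\xi$, and the terms $2\le r\le Q$ vanish. The others sum to at most $Cn^{-1/2}\sum_{r>Q}(Q\sqrt n|\xi|)^r/r!$ in absolute value. This proves the second claim when $\sqrt n|\xi|\le1$. Otherwise it follows from $|\mathbb EU-\xi|\le C/\sqrt n+|\xi|$. ∎

**Proof of Proposition 1.** Write $m=\mu(x)$ and $a=a_T$. Let $\mathbb E'$ denote expectation given $\hat m$.

*Derivatives of $f$.* We use two classical facts (Triebel, 1983). The first is that a $\mathcal C^s$ function multiplied by a smooth cutoff lies in $B^s_{\infty,\infty}$, so that $\|\tilde g*\varphi_t-\tilde g\|_\infty\le Ct^{-s}$ for $t\ge1$. The second is that, for a bounded function with spectrum in the ball of radius $t$, a derivative in a unit direction multiplies the sup norm by at most $t$.

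Telescope $f$ over $t=\sigma,\sigma/2,\dots$, down to $t\in[1,2)$. The piece at scale $t$ has $r$-th derivative at most $Ct^{r-s}$. Hence, with $C$ independent of $r$,
$$\|f-\tilde g\|_\infty\le C\sigma^{-s},\qquad\|\nabla^rf\|_\infty\le\begin{cases}C,&r<s,\\ C\sigma^{r-s}\log\sigma,&r\ge s.\end{cases}\tag{2}$$
In particular $f$ is the sum of its Taylor series at every point. The coordinates of $f$ sum to one, and so do those of $\tilde p$ and $\tilde p-H$.

*The pilot.* Note that $(a^{-2}\ell/T)^\gamma=a$. By Lemma 1 and Hoeffding's inequality, there is an event $\mathcal G$ of probability at least $1-T^{-s}$, determined by $\hat m$, on which
$$\|\hat m-m\|\le Ca\quad(n\text{ small}),\qquad\|\hat m-m\|\le CT^{-\theta}\sqrt\ell\quad(n\text{ large}).$$
The $L^{Q+1}$ norm of $\hat m-m$ is at most $Ca$ and $CT^{-\theta}$ respectively.

Put $z=\sqrt n\,T^{-\theta}\le1$. For small $n$ we have $z\le\ell^{-2\theta}$, so $\sqrt n\,a=z\ell^\theta\le\sqrt z$. In both cases, therefore,
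$$\big\|\sqrt n(\hat m-m)\big\|_{L^{Q+1}}\le C\sqrt z,\qquad(n/T)^\gamma=n^{-1/2}z^{1+2\gamma}.\tag{3}$$

*Orders $r<s$.* Given $\hat m$, the $U_i$ are i.i.d. with some mean $\bar U$. Lemma 2 is applied to variables whose mean is $m-\hat m+O((n/T)^\gamma)$. Since $(Q+1)/2\ge1+2\gamma$, (3) gives
$$\mathbb E\|\bar U-(m-\hat m)\|\le C(n/T)^\gamma+Cn^{-1/2}z^{(Q+1)/2}\le C(n/T)^\gamma.\tag{4}$$
The conditional mean of $\nabla^rf(\hat m)[U_1,\dots,U_r]$ is $\nabla^rf(\hat m)[\bar U,\dots,\bar U]$. All the vectors involved are bounded. So this differs from $\nabla^rf(\hat m)[m-\hat m,\dots,m-\hat m]$ by at most $C\|\bar U-(m-\hat m)\|$.

*Orders $r\ge s$.* Let $\mathcal R$ be the sum of the terms of order $r\ge s$ in the expansion of $f(m)$ at $\hat m$. We work on $\mathcal G$.

Suppose first that $n$ is large, so that $s>1$ and $H=0$. Taylor's formula at order $\lceil s\rceil$ and (2) give $\|\mathcal R\|\le T^{-s\theta}\ell^C$. This is at most $(n/T)^\gamma$, because $(n/T)^\gamma\ge T^{-\theta}\ell^{-C}$.

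Suppose now that $n$ is small. Put $\xi_j=\mathbb E'\hat\xi_j^1$ for $j\le J$, and $\xi_{J+1}=m-\mathbb E\hat m_J^1$. Lemma 1, applied to blocks of size of order $T/\ell$, gives
$$\sum_{j\le J+1}\xi_j=m-\hat m,\qquad\|\xi_j\|\le Ca2^{-j\gamma},\qquad\big(\mathbb E'\|\hat\xi_j^i\|^2\big)^{1/2}\le Ca2^{j/2}.$$
Expand $\mathcal R$ multilinearly in the $\xi_j$. Since the blocks are independent, $\mathbb E'H$ consists exactly of the terms with $j_1+\dots+j_r\le J$. Bounding the indicator of the remaining terms by $2^{\gamma(j_1+\dots+j_r-J)/2}$, we get
$$\|\mathbb E'H-\mathcal R\|\le C\sigma^{-s}(\log\sigma)\,2^{-\gamma J/2}\exp\Big(C\sigma a\sum_j2^{-\gamma j/2}\Big).$$
Bounding the indicator of the retained terms by $2^{J-j_1-\dots-j_r}$, we get
$$\big(\mathbb E'\|H\|^2\big)^{1/2}\le C\sigma^{-s}(\log\sigma)\,2^J\exp\Big(C\sigma a\sum_j2^{-j/2}\Big).$$
Since $\sigma a=c_0J$, we can fix $c_0$ so that both exponentials are at most $2^{J\min(\gamma,1)/4}$. As $\log\sigma\le CJ$, it follows that
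$$\|\mathbb E'H-\mathcal R\|\le C\sigma^{-s},\qquad\mathbb E'\|H\|^2\le C\sigma^{-2s}T^{4\varepsilon}.\tag{5}$$
We have $\sigma\ge cT^\theta$. By the choice of $\varepsilon$, the last bound is at most $C\sigma^{-s}$. If $s>1$ it is also at most $CT^{-2\theta}\le C/n$.

*The projection.* We have
$$\|\tilde p-H-g(m)\|\le C\big(\sigma^{-s}+\|\hat m-m\|+n^{-1/2}\big).\tag{6}$$
On $\mathcal G$ this is at most $\eta/4$, provided $n_0$ and $T$ are large enough. Then $\tilde p-H$ lies in the set onto which we project, and so does $\tilde p$ when $\|H\|\le\eta/4$. Consequently
$$\|\hat p-\tilde p\|\le\|H\|\,\mathbf 1\{\|H\|>\eta/4\}\le4\|H\|^2/\eta.$$

The bias bound follows from this inequality, (2), (4) and the bounds on $\mathcal R$ and $H$. The complement of $\mathcal G$ contributes at most $2T^{-s}$. The mean square bound follows from (3), (5) and (6), because the projection does not increase the distance to $g(m)$. ∎

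**Proof of Corollary 1.** By independence and Proposition 1,
$$\mathbb E\|p(x)-p^\star(x)\|^2\le C\big((n/T)^{2\gamma}+\delta_T^{2s}+1/(nM)\big).$$
Since $(1-2\theta)\gamma=\theta$, the choice of $n$ and (1) give the first claim.

For the second, consider a bin $b$ of side $1/B$. It receives on average $\bar n=MTB^{-d}$ contexts, and receives fewer than $\bar n/2$ with probability at most $4/\bar n$. Let $e_k$ be the basis vectors. The sum of $e_{\pi_t}-p^\star(X_t)$ over the visits to $b$ equals $MT\int_b(p-p^\star)$ plus a martingale with second moment at most $2\bar n$.

The function $p^\star$ is $\beta$-Hölder. So, at any point of $b$, the empirical frequency has mean squared error at most
$$C\Big(B^d\,\mathbb E\int_b\|p-p^\star\|^2+1/\bar n+B^{-2\beta}\Big).$$
The last two terms are of order $(MT)^{-2\theta}$. It remains to integrate and apply (1). ∎

## B PROOFS OF RATES NEAR THE BOUNDARY

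**Proof of Theorem 2.** For a set $A$ of arms, let $g^A(u)$ be the minimizer over the face of the simplex supported by $A$. With $v=u+\lambda\nabla\rho(g^A(u))$, define $\operatorname{gap}_k^A(u)=v_k-\min_{i\in A}v_i$ for $k\in A$.

The functions $g_k^A$ and $\operatorname{gap}_k^A$ depend only on $(u_i)_{i\in A}$. They are $\Lambda$-Lipschitz in sup norm, for a constant $\Lambda$. If $A$ contains the support of $g(u)$, then $g^A(u)=g(u)$. In that case the gaps agree with those for the full set of arms, and they vanish on the support.

*A reference run.* Let $\epsilon_j=2^{-j}$. Epoch $j\ge1$ lasts $\lceil C\epsilon_j^{-1/\theta}\ell\rceil$ rounds. It uses nested dyadic bins of side of order $\epsilon_j^{1/\beta}$, on which each $\mu_k$ varies by at most $\epsilon_j/2$. Each bin inherits from its parent a set $A$ and a vector $w$. Initially $A$ contains all arms and $w=0$.

During the epoch, arms are pulled uniformly from $A$. At its end, with $\hat m$ the empirical means on the bin, we first set
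$$w_k\leftarrow\max\big(w_k,\ g_k^A(\hat m)-\Lambda\epsilon_j\big).$$
We then delete from $A$ the arms with $\operatorname{gap}_k^A(\hat m)>\Lambda\epsilon_j$.

By the Chernoff and Hoeffding inequalities, with probability at least $1-1/T$ all these means are within $\epsilon_j$ of $\mu_k$ throughout their bins. On this event, induction shows that after epoch $j$, at every $x$:

- $A$ contains the support of $p^\star(x)$;
- the arms of $A$ have true gap at most $2\Lambda\epsilon_j$;
- $0\le p_k^\star(x)-w_k\le2\Lambda\epsilon_j$ for all $k$.

*The lottery.* We compare one uniform variable with improving bounds, as in Łatuszyński et al. (2011). The agent draws $\upsilon$ uniformly in $[0,1]$, once. For each bin it lays the successive increments of the coordinates of $w$ end to end, starting from $0$ and including those of the ancestors. Each interval is labelled by its arm. As soon as an interval labelled $k$ covers $\upsilon$, the agent pulls $k$ on that bin for all remaining rounds. Until then it follows the reference run.

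This is feasible, because the reference run on a bin uses only data from that bin and its ancestors. Condition on the reference run, which is independent of $\upsilon$, and assume the good event. In epoch $j+1$ the mean of $\phi_t(x)$ is
$$p=w+(1-\|w\|_1)\,\mathrm{Unif}(A).$$
Its pointwise excess loss is at most $\sum_kp_k\operatorname{gap}_k+C\|p-p^\star(x)\|^2$. The vector $w$ charges only arms with zero gap. The remaining mass is $O(\epsilon_j)$ and lies on arms with gap $O(\epsilon_j)$. So the excess loss is at most $C\epsilon_j^2$, a bound that also holds trivially for $j=0$.

Every epoch that starts has $\epsilon_j\ge a_T/2$. By convexity,
$$\bar R(T)\le\frac CT+\frac{C\ell}T\sum_{j:\,\epsilon_j\ge a_T/2}\epsilon_j^{2-1/\theta}\le Ca_T^2.\qquad∎$$

**Proof of Theorem 3.** We use $B^d$ bins, with $B\asymp\lambda^{-1/\beta}$ chosen so that each $\mu_k$ varies by at most $\lambda$ on a bin. The pointwise excess loss of $p$ is $\lambda\,\mathrm{KL}(p\|p^\star(x))$. By convexity we may bound separately the contributions of the elimination phase and of the later rounds.

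*Elimination.* Run epochs $j=1,2,\dots$, up to the first $j$ with $2^{-j}\le\lambda$. Epoch $j$ lasts $\lceil CB^d4^j\ell\rceil$ rounds and pulls the active arms of each bin uniformly. It then deletes the arms whose empirical mean exceeds the smallest by more than $2^{1-j}+\lambda(\ell+2)$. The phase lasts at most $CT\ell/N_\lambda\le T/2$ rounds.

With probability at least $1-1/T$, all empirical means are within $2^{-j}$ of the bin averages. The arm with the best average then survives, and the following hold at every $x$:

- a deleted arm has gap $\mu_k(x)-\min_i\mu_i(x)\ge\lambda\ell$, so $p_k^\star(x)\le1/T$;
- an arm pulled in epoch $j$ has gap at most $C(2^{-j}+\lambda\ell)$;
- the final means of the active arms satisfy $|\hat m_k-\mu_k(x)|\le2\lambda$.

The entropy term varies by at most $\lambda\log K$. This phase and its failure event thus contribute at most
$$\frac CT+\frac CT\sum_jB^d4^j\ell\,(2^{-j}+\lambda\ell)\le\frac{C\lambda\ell^2}{N_\lambda}.$$
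From now on we condition on a successful phase, and let $T'\ge T/2$ be the number of rounds left.

*Exploration.* On each bin let $w$ be the distribution on the active arms with $w_k\propto e^{-\hat m_k/\lambda}$. Then $w_k\asymp p_k^\star(x)$ for these arms. Put $\kappa=e^{-12}$, $n=\lceil C\ell/\lambda^2\rceil$ and $I=\lceil\ell/\kappa\rceil$. Play $w$ for $\tau=\lfloor\kappa T'\rfloor$ rounds, and cut these rounds into $2nI$ equal blocks. This is possible because $N_\lambda\ge C\ell^2$.

Fix $x$ and an active arm $k$. In each block, let $Z$ be the loss of the pull of $k$ nearest to $x$ within its bin, and let $h$ be its sup distance to $x$. If there is no such pull, set $Z=\hat m_k$ and $h=1/B$.

The mean $m_k'=\mathbb EZ$ satisfies $|m_k'-\hat m_k|\le2\lambda$. Moreover $\mathbb P(h>t)\le\exp(-cw_kt^dT/(nI))$, so
$$|m_k'-\mu_k(x)|\le C\,\mathbb Eh^\beta\le C\lambda\min\Big\{1,\Big(\frac{\ell^2}{N_\lambda w_k}\Big)^\gamma\Big\}.\tag{7}$$

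*Acceptance probabilities.* Take i.i.d. copies $Z_l$ of $Z$ and an independent $P\sim\mathrm{Poisson}(n)$. The Poisson estimator (Beskos et al., 2006)
$$\Pi=\prod_{l\le P}(1-y_l),\qquad y_l=\frac{Z_l-\hat m_k}{\lambda n},$$
satisfies $\mathbb E\Pi=e^{-(m_k'-\hat m_k)/\lambda}\ge e^{-2}$ and $\mathbb E\Pi^2\le e^5$.

Given any value $P\le2n$, we have $\sum y_l^2\le1$ and $|\mathbb E\sum y_l|\le4$. By Hoeffding's inequality, $\sum y_l$ deviates from its mean by more than $1$ with probability at most $2e^{-c\lambda^2n}$. Hence the event $\{P\le2n,\ |\log\Pi|\le6\}$ has probability at least $1-T^{-2}$.

Set $\alpha_k=e^{-6}\Pi$ on this event, and $\alpha_k=1$ otherwise. Then $\alpha_k\in[\kappa,1]$, and it can be computed from $2n$ blocks. The Cauchy–Schwarz inequality gives $\mathbb E\alpha_k=e^{-6}\,\mathbb E\Pi\,(1+O(1/T))$. The blocks provide $I$ independent copies $\alpha^1,\dots,\alpha^I$ of the vector $\alpha$.

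*Play.* Consider the following Bernoulli race (Dughmi et al., 2017). At trial $i\le I$, propose $k\sim w$ and accept it with probability $\alpha_k^i$. Output the first accepted arm, or a draw from $w$ if all trials fail. Let $\hat p(x)$ be the law of the output given the $\alpha^i$.

The first trial shows that $\hat p\ge\kappa w$. The agent can therefore play $(T'\hat p-\tau w)/(T'-\tau)$ until the end. Its proportion function over the last $T'$ rounds is then $\hat p$.

By independence of the trials, $\mathbb E\hat p=(1-\epsilon)p'+\epsilon w$, where $\epsilon\le(1-\kappa)^I\le1/T$. On the active arms,
$$p_k'\propto w_k\,\mathbb E\alpha_k\propto p_k^\star(x)e^{-b_k},\qquad b_k=\frac{m_k'-\mu_k(x)}\lambda+O(1/T).$$
The $b_k$ are bounded, and the deleted arms have total $p^\star$-mass at most $K/T$. A second-order expansion of the log-partition function gives
$$\mathrm{KL}(\mathbb E\hat p\,\|\,p^\star)\le C\sum_kw_kb_k^2+C/T.$$
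We conclude by (7) and the inequality $\min(1,t^{2\gamma})\le t^{\min(1,2\gamma)}$. ∎

## C PROOFS OF LOWER BOUNDS

Let $u$ range over a compact subset of the interior of $\mathcal D$, let $v$ be a unit vector, and put $G(\xi)=g(u+\xi v)$. The constants below are uniform in $u$ and $v$. The next two lemmas do not use Assumption 3.

**Lemma 3.** Fix an algorithm, a sufficiently small $a>0$, and a probability measure $\nu$ on $[-a,a]$. There are a polynomial map $F$ and a function $W:[-a,a]\to[0,1]$ such that, for all $r\ge1$,
$$\int\|F-G\|^2d\nu\le\frac{C\bar R}{\lambda\zeta},\qquad\int W\,d\nu\le\frac{CR}{\lambda\zeta},\qquad\|F^{(r)}(\xi)\|^2\le r!\,(CTa^{1/\gamma})^rW(\xi).$$
The constant $C$ does not depend on $\lambda$, $\nu$ or $r$.

*Proof.* Take a smooth $\psi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Let $\psi_b$ be its rescaled copy on a bin $b$ of side $1/B$, where $B=\lfloor ca^{-1/\beta}\rfloor$. Call the copy of $[1/4,3/4]^d$ the core of $b$. For small $c$ and any $\xi_b\in[-a,a]$, the function $\mu=u+v\sum_b\xi_b\psi_b$ is admissible.

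Let $\mathsf P_u$ be the product Bernoulli law with mean $u$, and put
$$S(y)=\sum_k\frac{v_k(y_k-u_k)}{u_k(1-u_k)}.$$
Given $X=x\in b$, let $Y$ have law $\mathsf P_u(y)\,(1+\xi_b\psi_b(x)S(y))$. For small $a$ the second factor is at least $1/2$, and this law has mean $\mu(x)$.

Draw $b$ uniformly, $x$ uniformly in its core, and the other coefficients independently from $\nu$. Set $\xi_b=\xi$. Define $F(\xi)$ and $W(\xi)$ as the averages, over these draws, of $\mathbb Ep_T(x)$ and of $\mathbb E\|p_T(x)-\mathbb Ep_T(x)\|^2$. On the core $p^\star(x)=G(\xi)$, and the cores have total volume $2^{-d}$. So the first two claims follow from Jensen's inequality and the left side of (1).

For the third claim, fix these draws. The vector $p_T(x)$ is a function of the full data $(X_t,Y_t)_{t\le T}$ and of independent randomness. The likelihood ratio of $\xi+z$ to $\xi$ is $\prod_t(1+z\omega_t)$, where
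$$\omega_t=\frac{\psi_b(X_t)S(Y_t)}{1+\xi\psi_b(X_t)S(Y_t)}.$$
Under $\xi$ the $\omega_t$ are i.i.d. and centred, with variance at most $CB^{-d}$. Let $\mathsf e_r$ be their $r$-th elementary symmetric polynomial. The $r$-th derivative of $\mathbb Ep_T(x)$ in $\xi$ is
$$r!\;\mathbb E\big[(p_T(x)-\mathbb Ep_T(x))\,\mathsf e_r\big],$$
and $\mathbb E\mathsf e_r^2\le\binom Tr(CB^{-d})^r$. Apply the Cauchy–Schwarz inequality and average over the draws. ∎

**Lemma 4.** For each fixed $s$, every coordinate $G_k$ is uniformly within $C\sqrt{\bar R(T)}+T^{-s}$ of a polynomial of degree at most $C\ell$ on $[-a_T,a_T]$.

*Proof.* Let $E$ be the uniform distance from $G_k$ to the polynomials of degree less than $r$. By the Hahn–Banach theorem, some signed measure of total variation one annihilates these polynomials and integrates $G_k$ to $E$. Apply Lemma 3 with $\nu$ its absolute value, and subtract from $F_k$ its Taylor polynomial of degree $r-1$ at $0$. Since $Ta_T^{2+1/\gamma}=\ell$,
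$$E\le C\sqrt{\bar R}+\big((C\ell)^r/r!\big)^{1/2}.$$
The last term is at most $T^{-s}$ when $r$ is a large enough multiple of $\ell$. ∎

We will use Bernstein's inequality for a polynomial $P$ of degree at most $r$ (DeVore and Lorentz, 1993):
$$\sup_{[-a/2,a/2]}|P^{(m)}|\le C_m(r/a)^m\sup_{[-a,a]}|P|.\tag{8}$$

**Proof of Theorem 4.**

*(a)* Take $v\perp\mathbf 1$. On $\Omega$ the vector $u+\lambda\nabla\rho(g(u))$ is parallel to $\mathbf 1$. Since $\nabla\rho$ is locally Lipschitz, it follows that $\|G(a)-G(-a)\|\ge ca$.

Let $\nu$ put mass $1/3$ on each endpoint and spread the rest uniformly. Integrating the bound of Lemma 3 on $F'$ gives
$$\|G(a)-G(-a)\|\le Ca\Big(Ta^{1/\gamma}\int W\,d\nu\Big)^{1/2}+C\Big(\frac{\bar R}{\lambda\zeta}\Big)^{1/2}.\tag{9}$$
We have $\int W\,d\nu\le CV$, and with $V=1$ this holds for every algorithm. Take $a=c_1(VT)^{-\gamma}$. For small $c_1$ the first term on the right is at most $ca/2$. Hence $\bar R\ge c'a^2$.

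*(b)* We first recall why the best approximation of degree $r$ to $\xi_+^s$ on $[-1,1]$ has error at least $cr^{-s}$, a classical result of Bernstein. If this failed, rescaling would give a sequence of polynomials $P_r$ of degree at most $r$ with $\sup_{[-r,r]}|P_r-\xi_+^s|\to0$.

Let $m=\lfloor s\rfloor+1$. The polynomials $\mathsf D_1^mP_r$ would be uniformly bounded on $[-r/2,r/2]$. By (8), their limit $\mathsf D_1^m\xi_+^s$ would be infinitely differentiable. This is false at $\xi=-m$.

For $\rho_s$, take $u=\frac12\mathbf 1$ and $v=-e_1$. By symmetry, $t=G_1(\xi)-1/K$ solves
$$\frac\xi\lambda=\frac K{K-1}\,t+t_+^s$$
near $0$. Thus $t=c_1\xi-c_2\xi_+^s+O(|\xi|^{2s-1})$ with $c_2>0$, and there is no remainder when $s=1$. For $s>1$ the remainder is $o(\delta_T^s)$ on $[-a_T,a_T]$. Lemma 4 now gives $c\delta_T^s\le C\sqrt{\bar R}+T^{-s}$, which is the claim.

For $\|\cdot\|^2$, take $u\in(0,1)^K$ with $u_2=\dots=u_K=u_1-2\lambda/(K-1)$, and $v=-e_1$. Then $G_1(\xi)=c\xi_+$ near $0$, and the same argument applies with $s=1$.

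*(c)* Take $u=\frac12\mathbf 1$ and $v=e_1$. For $a\le\lambda$ the left side of (9) is at least $ca/\lambda$. Choose $a=c_1\lambda N_\lambda^{-\gamma}$, so that $Ta^{1/\gamma}=c_1^{1/\gamma}/\lambda^2$. Since $W\le1$, for small $c_1$ inequality (9) gives $\bar R\ge ca^2/\lambda$. This is the first bound.

The second bound follows the testing argument of Rigollet and Zeevi (2010). Let $\Gamma=4\lambda\ell$, which is small by assumption, and let $B=\lfloor c\Gamma^{-1/\beta}\rfloor$. Take Bernoulli losses with
$$\mu_1=\tfrac12+\Gamma-2\Gamma\sum_b\iota_b\psi_b,\qquad\mu_k=\tfrac12\quad(k>1),\qquad\iota_b\in\{0,1\}.$$
If $\iota_b=0$, call arm $1$ wrong on $b$. If $\iota_b=1$, call the other arms wrong on the core of $b$.

The wrong arms have $p^\star$-mass at most $KT^{-4}$. The variational formula for the KL divergence gives $\mathrm{KL}(p\|p^\star)\ge2\ell\,p(\text{wrong})-KT^{-2}$. Hence
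$$\bar R\ge\frac\Gamma{2T}\,\mathbb E[\text{number of wrong pulls}]-KT^{-2}.$$

Compare $\iota_b=0$ with $\iota_b=1$, the other coefficients being fixed. The KL divergence between the two histories is at most $C\Gamma^2$ times the expected number of pulls of arm $1$ on $b$ under $\iota_b=0$. So either this number is at least $c\Gamma^{-2}$, or Pinsker's inequality bounds the total variation distance by $1/2$.

In the latter case $\mathbb E_0\phi_{t,1}(x)+\mathbb E_1[1-\phi_{t,1}(x)]\ge1/2$ for all $t$ and $x$. The two expected numbers of wrong pulls on $b$ then sum to at least $cTB^{-d}$. This is at least $c\Gamma^{-2}$, because $N_\lambda\ge1$.

Averaging over $\iota$ and summing over the bins gives $\bar R\ge c\,\Gamma^{-1-d/\beta}/T$, which is the second bound. ∎

**Proof of Theorem 5.** If $g\in\mathcal C^s(O)$, Theorem 1 gives the rate, since $T^{-2\gamma}=o(\delta_T^{2s})$ for $s<1+2\gamma$.

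Conversely, let $u$ range over a compact subset of $O$, and choose a compact $\mathcal D\subset O$ containing this subset in its interior. Write $a_j$ and $\delta_j$ for the values of $a_T$ and $\delta_T$ at $T=2^j$. For all $j\ge j_0$, Lemma 4 gives a polynomial $P_j$ of degree at most $Cj$ with $|G_k-P_j|\le C\delta_j^s$ on $[-a_j,a_j]$.

Let $m=\lfloor s\rfloor+1$. By (8), the $m$-th derivative of $P_j-P_{j-1}$ is at most $C\delta_j^{s-m}$ on $[-a_j/2,a_j/2]$. The sequence $\delta_j$ decreases geometrically. Summing therefore gives $|P_j^{(m)}|\le C\delta_j^{s-m}$ on the same interval.

For small $t>0$, choose $j$ with $\delta_{j+1}<t\le\delta_j$. Then $mt\le a_j/2$, and
$$|\mathsf D_t^mG_k(0)|\le2^mC\delta_j^s+Ct^m\delta_j^{s-m}\le Ct^s.$$
This bound is uniform in $u$, $v$ and $k$. Hence $g\in\mathcal C^s(O)$. ∎
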